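# How Many Spare Heads Does Linear Self-Attention Need to Learn Histograms?

Claude

*Autonomous unpublished manuscript*

## Abstract

A layer of linear self-attention can compute histograms of its input string. We study histogram tasks with several outputs and ask how many heads, beyond those needed to represent a task, make gradient flow succeed from almost every initialization. For uniformly random strings of length $N$ over $d$ symbols, the answer has two phase transitions. If $N$ is at most a small multiple of $\sqrt d$, then $\Theta(d)$ spare heads are needed. If $N\ge 2\sqrt d$, the number is of order $d/N^{3/2}$, up to an additive constant. A bounded number suffices exactly when $N=\Omega(d^{2/3})$. Three spare heads are enough for $N>2d$ and two for $N\ge d^2$, whatever the task.

## 1 Introduction

Counting is one of the few problems on which the training of self-attention can be analyzed in detail. In the histogram problem (Weiss et al., 2021), every position of a string must report how often its symbol occurs. Anonymous (n.d.) studied this problem and its variants for one linear attention head with a scalar output. They compared the model with a *df-linear network*, a diagonal layer followed by a dense one, and solved the gradient flow of that network. The comparison is an assumption, supported by experiments on uniformly random strings.

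The df-linear network treats each symbol separately, and the length of the strings does not appear in it. We ask whether the length matters. It does once each position has to report several counts. Such a task has a rank $r$, the least number of heads that can represent it. The df-linear picture predicts that $r$ heads also suffice for training. We let $h^*(d,N)$ be the number of additional heads that are really needed in the worst case, and prove the following.

| Length of the strings | Spare heads |
|---|---|
| $2\le N\le c_1\sqrt d$ | $1+h^*=\Theta(d)$ |
| $N\ge2\sqrt d$ | $1+h^*=\Theta(1+d/N^{3/2})$ |
| $N>2d$ | $h^*\le3$ |
| $N\ge d^2$ | $h^*\le2$ |

Here $c_1>0$ is an absolute constant. The requirement falls from order $d$ to order $d^{1/4}$ at the birthday threshold $N\approx\sqrt d$, and becomes bounded at $N\approx d^{2/3}$.

Long strings therefore help, although the underlying least-squares problem has condition number at least $N$. The sharp general criterion for low-rank factorization with $H$ columns asks for a condition number below $1+2\sqrt{H/r}$ (Zhang, 2022; McRae & Zhang, 2026). A guarantee of that form would require order $N^2r$ heads here.

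Our method keeps the coupling between symbols. We write the loss exactly as $d$ coupled matrix factorizations and invert the coupling in closed form. For long strings, we find a descent direction by exchanging spare heads between two symbols. For shorter strings, the obstacle is the attention that a symbol pays to itself, and we bound its effect from both sides.

## 2 Preliminaries

### 2.1 Notations

We write $[d]=\{1,\dots,d\}$ and assume $d\ge3$ and $N\ge2$. Row $a$ of a matrix $A$ is $A[a]$, and its singular values are $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$. The Euclidean and Frobenius norms are $\|\cdot\|$. The operator and nuclear norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$. The matrix $J_b=I-e_be_b^T$ erases row $b$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. Throughout,
$$n=N-1,\qquad x=\frac dn,\qquad \lambda=\frac{n-1}d,\qquad \kappa=\frac{n\lambda-1}{N^2},\qquad \nu=\kappa+\frac1N=\frac{n(1+\lambda)}{N^2}\ge\frac1{2N}.$$

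### 2.2 Transformers

A string $s_1\dots s_N$ over $[d]$ is encoded by the matrix $X\in\mathbb R^{N\times d}$ of one-hot rows. We use the layer of Anonymous (n.d.) with $H$ heads and $k$ outputs:
$$X\longmapsto\sum_{h=1}^H XQ_hX^TXV_h,\qquad Q_h\in\mathbb R^{d\times d},\quad V_h\in\mathbb R^{d\times k}.$$
The loss $\ell$ is the expected squared Frobenius error on a uniformly random string, multiplied by $d^2/(2Nn)$. All $Q_h$ and $V_h$ are trained by gradient flow. A *second-order point* is a critical point with positive semidefinite Hessian.

## 3 From self-attention to coupled factorizations

### 3.1 Histogram Tasks

A *task* is a tuple $M_1,\dots,M_d\in\mathbb R^{d\times k}$. Its target at position $i$ is $\sum_{j=1}^NM_{s_j}[s_i]$, and its *rank* is $r=\max_b\operatorname{rank}M_b$. The tasks of Anonymous (n.d.) have $k=1$. Here are two examples with more outputs.

1. `Several Relations`: output $j$ counts the symbols that stand in the $j$-th relation to $s_i$, such as equality or order. The rank is at most $k$.
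2. `Counts by Class`: the alphabet is split into $k$ classes, and output $j$ counts the symbols of class $j$ related to $s_i$. The rank is at most one.

### 3.2 Transformer Constructions for Histograms

Let $A_b\in\mathbb R^{d\times H}$ have columns $Q_he_b$, and let $B_b\in\mathbb R^{k\times H}$ have columns $V_h^Te_b$. This only rearranges the parameters. The model computes the task given by $W_b=A_bB_b^T$, so it can attain $W=M$ exactly when $H\ge r$.

**Definition.** The number $h^*=h^*(d,N)$ is the least $h\ge0$ such that, for every $k$, every task and every $H\ge r+h$, gradient flow drives $\ell$ to zero from Lebesgue-almost every initialization.

### 3.3 Reduction to Coupled Factorizations

**Lemma 3.1.** *Let $E_b=W_b-M_b$ and $\Lambda_b=I+xe_be_b^T$. Then $\ell=\frac12\Phi(E)$, where*
$$\Phi(E)=\sum_{a,b,c}\Gamma^a_{bc}\langle E_b[a],E_c[a]\rangle=\Big(\sum_b\|E_b\|^2-\frac1d\Big\|\sum_bE_b\Big\|^2\Big)+\frac1x\Big\|\sum_b\Lambda_bE_b\Big\|^2.\tag1$$
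*The term in parentheses is nonnegative. Each $\Gamma^a$ is positive definite, and*
$$\Gamma^a=I+\lambda\mathbf 1\mathbf 1^T+e_a\mathbf 1^T+\mathbf 1e_a^T+xe_ae_a^T,\qquad K^a:=(\Gamma^a)^{-1}=I-\kappa\mathbf 1\mathbf 1^T-\tfrac1N(e_a\mathbf 1^T+\mathbf 1e_a^T).$$

*Proof.* A string with frequency vector $f$ has squared error $\sum_af_a\|\sum_bf_bE_b[a]\|^2$. Let $f'$ be the frequency vector of $n$ uniform symbols. Then
$$\mathbb E[f_aff^T]=\tfrac Nd\,\mathbb E[(e_a+f')(e_a+f')^T]=\tfrac{Nn}{d^2}\Gamma^a.$$
Writing $\Gamma^a=I-\frac1d\mathbf 1\mathbf 1^T+\frac1x(\mathbf 1+xe_a)(\mathbf 1+xe_a)^T$ gives (1). The identity $\Gamma^aK^a=I$ follows from $\Gamma^a\mathbf 1=N(\mathbf 1+xe_a)$ and $\Gamma^ae_a=(1+\lambda)\mathbf 1+(2+x)e_a$. □

The df-linear network corresponds to replacing every $\Gamma^a$ by $I$. The true form can be very different. For example, the error with $E_b[a]=y_a$ for $b\ne a$ and $E_a[a]=-ny_a$ is invisible on strings without repeated symbols. This is the origin of the transition at $\sqrt d$, where $\kappa$ changes sign.

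Define the *residuals* $R_b$ by the equivalent equations
$$R_b[a]=-\sum_c\Gamma^a_{bc}E_c[a],\qquad E_b[a]=-\sum_cK^a_{bc}R_c[a].\tag2$$
The loss vanishes exactly when $R=0$. A point is critical exactly when $A_b^TR_b=0$ and $R_bB_b=0$ for all $b$. The second derivative in a direction $(\dot A,\dot B)$ is
$$\Phi(\dot W)-2\sum_b\langle R_b,\dot A_b\dot B_b^T\rangle,\qquad \dot W_b=\dot A_bB_b^T+A_b\dot B_b^T.\tag3$$
Finally, let $R_b^\circ=J_bR_b$, and collect the erased rows in the matrix $G$ with $G[a]=R_a[a]$. Equation (2) gives
$$J_bE_b=J_bY-R_b^\circ,\qquad\text{where}\quad Y=\kappa\sum_cR_c^\circ+\nu G.\tag4$$

## 4 Convergence analysis with spare heads

By Lemma A.1, an upper bound on $h^*$ follows once every second-order point is shown to have zero loss. That lemma also gives $h^*\le d+1$. We begin with long strings.

**Theorem 1.** *Suppose that $N>2d$ and $H\ge r+3$, or that $N\ge d^2$ and $H\ge r+2$. Then every second-order point has zero loss.*

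*Proof.* By Lemma A.3, the inequality
$$(d-1)\sum_{c\ne b}(K^a_{bc})^2\,\Gamma^a_{cc}<(K^a_{bb})^2\,\Gamma^a_{bb}\tag5$$
holds for $a\ne b$ in the first case, and for all $a,b$ in the second.

Take a second-order point at which $\mathcal B=\{b:R_b\ne0\}$ is nonempty. For $b\in\mathcal B$, both $A_b$ and $B_b$ have rank $H$, by Lemma A.1. Choose $F_b\in\mathbb R^{k\times2}$ with orthonormal columns in $\operatorname{col}B_b\cap\ker M_b$. In the first case, use the third spare dimension to ensure also that $W_b[b]F_b=0$. Write $F_b=B_b\Psi_b$, and put $\Xi_b=B_b^TF_b$ and $Z_b=W_bF_b=A_b\Xi_b$. Then $\Psi_b^T\Xi_b=I$ and $Z_b\neq0$, and (5) holds whenever $Z_b[a]\ne0$. Since $M_bF_b=R_bF_b=0$, equation (2) gives
$$Z_b[a]=-\sum_{c\ne b}K^a_{bc}R_c[a]F_b.\tag6$$

Let $t_{ab}=(d-1)/K^a_{bb}$, and let $D_{bc}$ be the diagonal matrix whose $a$-th entry is $-t_{ab}K^a_{bc}$. For $b\in\mathcal B$ and $c\neq b$, define
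$$\psi_{bc}=\sum_a\Big(\Gamma^a_{bb}+2t_{ab}K^a_{bc}\Gamma^a_{bc}+t_{ab}^2(K^a_{bc})^2\Gamma^a_{cc}\Big)\|Z_b[a]\|^2-2\langle R_c,D_{bc}Z_bF_b^T\rangle.$$
If $c\notin\mathcal B$, then $\psi_{bc}\ge0$, because $R_c=0$ and $\Gamma^a\succ0$.

If $c\in\mathcal B$, we exchange spare heads between $b$ and $c$. For $\Omega\in O(2)$, take the direction
$$\dot A_b=D_{cb}Z_c\Omega^T\Psi_b^T,\quad \dot B_b=F_c\Omega^T\Xi_b^T,\quad \dot A_c=-D_{bc}Z_b\Omega\Psi_c^T,\quad \dot B_c=-F_b\Omega\Xi_c^T,$$
with all other blocks zero. With $T=Z_b\Omega F_c^T$ and $T'=Z_c\Omega^TF_b^T$, we have
$$\dot W_b=T+D_{cb}T',\quad \dot W_c=-D_{bc}T-T',\quad \dot A_b\dot B_b^T=D_{cb}Z_cF_c^T,\quad \dot A_c\dot B_c^T=D_{bc}Z_bF_b^T.$$
Hence (3) equals $\psi_{bc}+\psi_{cb}+\langle T,DT'\rangle$, for a diagonal matrix $D$ that does not depend on $\Omega$. The last term is
$$\operatorname{tr}\big(\Omega^T(Z_b^TDZ_c)\,\Omega^T(F_b^TF_c)\big),$$
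and Lemma A.2 supplies an $\Omega$ that makes it nonpositive. Thus $\psi_{bc}+\psi_{cb}\ge0$.

It follows that $\sum_{b\in\mathcal B}\sum_{c\ne b}\psi_{bc}\ge0$. By (6) and the identity $\sum_cK^a_{bc}\Gamma^a_{bc}=1$, this sum equals
$$\sum_{b\in\mathcal B}\sum_a\Big((d-1)\Gamma^a_{bb}-2t_{ab}K^a_{bb}\Gamma^a_{bb}+t_{ab}^2\sum_{c\ne b}(K^a_{bc})^2\Gamma^a_{cc}\Big)\|Z_b[a]\|^2.$$
By (5), every nonzero $\|Z_b[a]\|^2$ has a negative coefficient. This is a contradiction. □

**Remark 1 (Finite datasets).** The empirical loss on any dataset has the first form in (1), with empirical matrices $\Gamma^a$. The proof uses only $\Gamma^a\succ0$ and (5), which are open conditions. Fix $d$ and $N$ and let the number of random strings grow. With probability tending to one, Theorem 1 then holds for the empirical loss, simultaneously for all tasks, all $k$ and all admissible $H$.

For shorter strings we need a different argument.

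**Theorem 2.** *There is an absolute constant $C_1$ with the following property. Let $2\sqrt d\le N\le2d$, let $m\ge C_1(1+d/N^{3/2})$ be an integer, and let $H\ge r+2m+3$. Then every second-order point has zero loss.*

*Proof sketch.* At a second-order point with positive loss, every symbol has $m$ directions on which $W_b$ agrees with $Y$. Normalize so that $\sigma_m(Y)=1$. The residuals $R_b^\circ$ alone cannot produce $Y$ in (4), which forces $\|G\|^2\gtrsim dm$. On the other hand, a large row $G[b]$ creates negative curvature unless the spare directions of $b$ are poorly shared by other symbols. This requires a fraction $\mu\gtrsim m\|G\|^2/(xd)$ of their mass to lie on small singular values of $Y$. Testing (4) at the top of the spectrum gives $\mu\lesssim1/x+\nu^2\|G\|^2/m$. These bounds are incompatible when $m^2\gg1+x^3/d$. The full proof is in Appendix A.2.

## 5 Construction of traps

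The next theorem matches the upper bounds. Each part is proved by giving a task and a nonempty open set of initializations from which the loss stays bounded away from zero.

**Theorem 3.** *There is an absolute constant $c_1>0$ such that the following hold, already for tasks with $k\le d$.*

1. *If $2\le N\le c_1\sqrt d$, then $1+h^*\gtrsim d$.*
2. *For every $N\ge2$, we have $1+h^*\gtrsim1+d/N^{3/2}$.*
3. *If $d\ge5$ and $N\ge500d$, then $h^*\ge1$.*

Parts 1 and 2 are proved in Appendix A.3. The method is to choose the residuals first, choose $W$ orthogonal to them, and read off the task from (2). Part 3 needs only one head and two outputs.

*Proof of part 3.* Let $H=1$ and $k=2$. We display the first two rows of each matrix, and the other rows are zero. Take the rank-one task
$$M_5=\begin{pmatrix}25&5\\5&1\end{pmatrix},\qquad M_c=\begin{pmatrix}10^4&0\\0&0\end{pmatrix}\quad(c\ne5).$$
Consider the point with
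$$W_5=\begin{pmatrix}25&-5\\-5&1\end{pmatrix},\qquad W_3=\begin{pmatrix}10^4&10\\0&0\end{pmatrix},\qquad W_4=\begin{pmatrix}10^4&0\\10&0\end{pmatrix},$$
and $W_c=M_c$ otherwise. Here $\Phi=400$, so every trajectory that starts nearby keeps $\Phi<401$.

Completing a square gives $K^a\preceq(1+1/(\kappa N^2))I$. Hence $\sum_b\|E_b\|^2<402$ along such a trajectory. In particular $(W_5)_{11}>4$, and $(W_c)_{11}>9979$ for $c\ne5$. Since $W_c$ has rank one,
$$\sum_{c\ne5}|(W_c)_{22}|\le\frac{402}{2\cdot9979}<0.021.$$
By (1), the $(2,2)$ entry of $\sum_b\Lambda_bE_b$ has size at most $\sqrt{401x}<0.9$. So $|(E_5)_{22}|<1$, and $(W_5)_{22}>0$. Therefore $(W_5)_{12}(W_5)_{21}=(W_5)_{11}(W_5)_{22}$ never vanishes. The entry $(W_5)_{12}$ stays negative forever, while its target is $5$. □

**Remark 2.**

1. ***The threshold.*** Theorems 1–3 prove the table in the introduction. Since part 2 holds at every length, $h^*(d,N)$ stays bounded as $d\to\infty$ if and only if $N=\Omega(d^{2/3})$.
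2. ***The df-linear comparison.*** Assumption 3.1 of Anonymous (n.d.) bounds the transformer loss by a rescaled df-linear loss, for one output. Part 3 shows that its analogue for two outputs fails for the population loss, on arbitrarily long strings. Indeed, separate matrix factorizations have no suboptimal second-order points (Baldi & Hornik, 1989; Zhu et al., 2018).

## 6 Additional related work

Ustaomeroglu & Qu (2025) study pairwise interaction functions, which are our tasks of rank one. Their convergence theorem is for one output and a special initialization. Behrens et al. (2024) compare how small architectures solve the histogram task. Yau et al. (2024) learn linear attention in polynomial time with a number of heads quadratic in the embedding dimension, and observe experimentally that extra heads help gradient methods.

When $H\ge\min(d,k)$ the rank constraint disappears, which is the regime of Laurent & von Brecht (2018). The condition-number thresholds of Zhang (2022) and McRae & Zhang (2026) concern a single factorized matrix and overparametrize by a multiplicative factor. The closest precedent for an additive bound like Theorem 1 is McRae & Boumal (2024). They show that rank $r+2$ suffices for noiseless orthogonal synchronization, by averaging the Hessian over a family of directions. We follow that general strategy, with a different objective and different directions.

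## 7 Conclusion

We determined the order of the number of spare heads needed to learn histograms from uniformly random strings, at all lengths outside the window $c_1\sqrt d<N<2\sqrt d$. Several questions remain. For very long strings and $d\ge5$, we have shown that $h^*$ is $1$ or $2$, but not which. Our traps use weighted counts and are reached with positive probability, which we have not estimated. We also have not treated unequal symbol frequencies or separate query and key matrices.

## References

Anonymous. Towards analyzing self-attention via linear neural networks. Manuscript under double-blind review, n.d.

P. Baldi and K. Hornik. Neural networks and principal component analysis: Learning from examples without local minima. *Neural Networks*, 2(1):53–58, 1989.

F. Behrens, L. Biggio, and L. Zdeborová. Counting in small transformers: The delicate interplay between attention and feed-forward layers. arXiv:2407.11542, 2024.

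B. D. Haeffele and R. Vidal. Global optimality in tensor factorization, deep learning, and beyond. arXiv:1506.07540, 2015.

T. Laurent and J. von Brecht. Deep linear networks with arbitrary loss: All local minima are global. In *ICML*, 2018.

J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht. First-order methods almost always avoid strict saddle points. *Mathematical Programming*, 176:311–337, 2019.

S. Łojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria 1982–1983*, Bologna, 1984.

A. D. McRae and N. Boumal. Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs. arXiv:2307.02941, 2024.

A. D. McRae and R. Y. Zhang. Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381, 2026.

M. Ustaomeroglu and G. Qu. A theoretical study of (hyper) self-attention through the lens of interactions: Representation, training, generalization. In *ICML*, 2025.

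G. Weiss, Y. Goldberg, and E. Yahav. Thinking like transformers. In *ICML*, 2021.

M. Yau, E. Akyürek, J. Mao, J. B. Tenenbaum, S. Jegelka, and J. Andreas. Learning linear attention in polynomial time. arXiv:2410.10101, 2024.

R. Y. Zhang. Improved global guarantees for the nonconvex Burer–Monteiro factorization via rank overparameterization. arXiv:2207.01789, 2022.

Z. Zhu, D. Soudry, Y. C. Eldar, and M. B. Wakin. The global optimization geometry of shallow linear neural networks. arXiv:1805.04938, 2018.

## A Appendix

### A.1 Additional Lemmas

The first lemma collects standard facts. For its first part, compare Haeffele & Vidal (2015).

**Lemma A.1.** *At a second-order point, $R_b\ne0$ implies that $A_b$ and $B_b$ have rank $H$. If every second-order point has zero loss, then gradient flow converges to zero loss from almost every initialization.*

*Proof.* Suppose that $A_b\xi=0$ with $\|\xi\|=1$. For $\dot A_b=\epsilon w\xi^T$ and $\dot B_b=z\xi^T$, expression (3) is $O(\epsilon^2)-2\epsilon w^TR_bz$. So $R_b=0$. The case of $B_b$ is symmetric.

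Along the flow, $C_b=A_b^TA_b-B_b^TB_b$ is conserved and $W_b$ is bounded. The identity $\|A_b^TA_b\|^2=\|W_b\|^2+\langle A_b^TA_b,C_b\rangle$ then bounds $A_b$, and hence $B_b$. A bounded gradient trajectory of a real-analytic function converges to a critical point (Łojasiewicz, 1984). For a $C^1$ map with everywhere invertible Jacobian, the points whose iterates converge to a fixed point with an eigenvalue of modulus above one form a null set (Lee et al., 2019, Theorem 2). Apply this to the time-one map of the flow, whose Jacobian at a critical point is $\exp(-\nabla^2\ell)$. □

**Lemma A.2.** *For real $2\times2$ matrices $S,T$, some $\Omega\in O(2)$ satisfies $\operatorname{tr}(\Omega S\Omega T)\le0$.*

*Proof.* Write $S=S_++S_-$, where $S_+$ is $s_+\ge0$ times a rotation and $S_-$ is $s_-\ge0$ times a reflection. Do the same for $T$. Choose a rotation $\Omega$ with $\Omega^2S_+T_+=-s_+t_+I$. The mixed terms are multiples of reflections and have trace zero. So $\operatorname{tr}(\Omega S\Omega T)\le-2s_+t_++2s_-t_-$. This settles the case $s_+t_+\ge s_-t_-$. Otherwise, multiply $S$ and $T$ on the left by one fixed reflection, which swaps their two parts, and absorb that reflection into $\Omega$. □

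**Lemma A.3.** *Inequality (5) holds for $a\ne b$ if $N>2d$, and for $a=b$ if $N\ge d^2$.*

*Proof.* Put $p=n\lambda$. For $b\neq a$ we have $\Gamma^a_{bb}=1+\lambda$ and $N^2K^a_{bb}=(d-1)p+3n+2$. Also $\Gamma^a_{aa}=3+\lambda+x$ and $N^2K^a_{aa}=n(1+(d-1)\lambda)$. The off-diagonal entries of $-N^2K^a$ equal $n(1+\lambda)$ in row and column $a$, and $p-1$ elsewhere.

For $a\ne b$, inequality (5) reads
$$(d-2)(p-1)^2+(n+p)(3n+p+d)<\frac{((d-1)p+3n+2)^2}{d-1}.$$
The right side minus the left side is
$$p(2n+d)+\frac{(3n+2)^2}{d-1}-3n^2-nd-d+2.$$
If $n\ge2d\ge6$, then $p\ge2(n-1)$, and this difference is at least $n^2-4n+nd-3d>0$.

For $a=b$, inequality (5) reads $(1+\lambda)^3<(\lambda+\frac1{d-1})^2(3+\lambda+x)$. If $N\ge d^2$, then $\lambda\ge d-1$. Since $\lambda^2x>\lambda-1$, the right side exceeds $\lambda^3+3\lambda^2+(\lambda-1)+2(\lambda+3)$, which exceeds $(1+\lambda)^3$. □

### A.2 Proof of Theorem 2

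Take a second-order point with $R\ne0$. Constants hidden by $\lesssim$ will not depend on $C_1$, which we take large and at least $84$. Lemma A.1 gives $d\ge H>m$. With $\theta=\kappa d=(n(n-1)-d)/N^2$, the hypotheses imply
$$x\ge\frac12,\qquad \frac12\le\theta\le1-\frac{x^2}{4d},\qquad \nu\le\frac{3x}d,\qquad \frac{x^3}{dm^2}\le\frac8{C_1^2}.\tag7$$

**Step 1. Curvature bounds for one symbol.** Let $P_b$ be the orthogonal projection onto $\mathcal U_b=\operatorname{col}W_b\cap e_b^\perp$, and let $P'_b$ be the one onto the row space of $W_b$. Put
$$L=\Big(xI+\sum_cP_c\Big)^{-1},\qquad L'=\Big(xI+\sum_cP_c'\Big)^{-1}.$$
We claim that for every unit vector $u\in\mathcal U_b$, with $v=W_b^Tu$,
$$\|R_b^\circ\|_{\rm op}\le(1+1/x)\|v\|,\qquad \|R_b^\circ\|_{\rm op}^2\le3(1+3u^TLu)\|v\|^2,\tag8$$
$$\|G[b]\|^2\lesssim\|v\|^2+x^2\,v^TL'v.\tag9$$

Let $L_{-b}$ be $L$ with the term $c=b$ omitted. Then $L_{-b}\preceq I/x$ and $L_{-b}\preceq(1+1/x)L\preceq3L$. The formula for the minimum-norm solution of a linear system gives
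$$\min_{u_c\in\mathcal U_c}\ \sum_{c\ne b}\|u_c\|^2+\frac1x\Big\|u-\sum_{c\ne b}u_c\Big\|^2=u^TL_{-b}u.$$
The same statements hold for $L'$ and the row spaces.

Write $u=A_b\xi$, and take $\dot A_b=swu^TA_b$ and $\dot B_b=z\xi^T$, where $s\in\mathbb R$. Then $\dot W_b=swv^T+uz^T$ and $\dot A_b\dot B_b^T=swz^T$. In every other block we vary only one factor. So (1) and (3) give
$$2s\,w^TR_bz\le\sum_c\|\dot W_c\|^2+\frac1x\Big\|\sum_c\Lambda_c\dot W_c\Big\|^2.$$

If $R_b^\circ\neq0$, let $(w,z)$ be its top singular pair. Then $w\perp e_b$ and $z\perp v$. For $c\neq b$ take $\dot W_c=-u_cz^T$, with the minimizing $u_c$. We obtain
$$2s\|R_b^\circ\|_{\rm op}\le s^2(1+1/x)\|v\|^2+1+u^TL_{-b}u.$$
Optimizing over $s$ proves (8).

If $G[b]\ne0$, let $w=e_b$ and $z=G[b]^T/\|G[b]\|$. For $c\ne b$ take $\dot W_c=-s(1+x)e_bv_c^T$, with the minimizing $v_c$ in the row space of $W_c$. We obtain
$$2s\|G[b]\|\le1+1/x+s^2\big(\|v\|^2+(1+x)^2v^TL'_{-b}v\big).$$
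Optimizing over $s$ proves (9).

**Step 2. Spare directions.** Let $\mathcal K_b=\mathcal U_b\cap\ker M_b^T$ if $R_b\ne0$, and $\mathcal K_b=e_b^\perp\cap\ker M_b^T$ otherwise. In both cases $\dim\mathcal K_b\ge2m$. Every $u\in\mathcal K_b$ satisfies $u^TR_b^\circ=0$, and therefore $W_b^Tu=Y^Tu$ by (4).

Let $\Pi_b$ be the orthogonal projection onto an $m$-dimensional subspace of $\mathcal K_b$ that is orthogonal to the top $m$ left singular vectors of $Y$. Then $\|Y^T\Pi_b\|_{\rm op}\le\sigma_m(Y)$. If $R_b\ne0$, then $Y^T\Pi_b=W_b^T\Pi_b\ne0$, so $\sigma_m(Y)>0$. Rescale all $M_b$ and $A_b$ by a common factor so that $\sigma_m(Y)=1$. Define
$$\Sigma=\frac1{dm}\sum_b\Pi_b,\qquad t=\sqrt{\operatorname{tr}(\Sigma YY^T)},\qquad \tau=(1+1/x)t.$$
Then $\operatorname{tr}\Sigma=1$ and $\Sigma\preceq I/m$. Using (8) on an orthonormal basis of the range of $\Pi_b$, and averaging squares, gives
$$\|R_b^\circ\|_{\rm op}\le3,\qquad \frac1d\sum_b\|R_b^\circ\|_{\rm op}^2\le\tau^2.\tag{10}$$

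**Step 3. A lower bound on $G$.** Let $\eta_b=\operatorname{tr}(P_bL)$, so that $\sum_b\eta_b\le d$. We claim that
$$\langle Y,Y-R_b^\circ\rangle\ge m/2-21\eta_b.\tag{11}$$
This is clear if $R_b=0$, since $\|Y\|^2\ge m$. Otherwise let $s=\|R_b^\circ\|_{\rm op}/2\le3/2$. The matrix $P_bLP_b$ has at most $9\eta_b$ eigenvalues above $1/9$. By the second bound in (8), at least $H-1-9\eta_b$ singular values of $P_bW_b$ are therefore at least $s$.

The two summands of $Z=P_bW_b+R_b^\circ/2$ have orthogonal row spaces and orthogonal column spaces. Hence
$$\sum_{i>m+r+2}\sigma_i(Z)^2\ge\sum_i\min(\sigma_i(Z),s)^2-(m+r+2)s^2\ge\|R_b^\circ/2\|^2+(m-9\eta_b)s^2.$$
By (4), the difference $(Y-R_b^\circ/2)-Z$ is the sum of $(I-P_b)W_b$, $-M_b$ and a matrix supported on row $b$. Its rank is at most $r+2$. So $\sigma_i(Y-R_b^\circ/2)\ge\sigma_{i+r+2}(Z)$ for $i>m$, while $\sigma_i(Y-R_b^\circ/2)\ge(1-s)_+$ for $i\le m$. Thus
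$$\langle Y,Y-R_b^\circ\rangle=\|Y-R_b^\circ/2\|^2-\|R_b^\circ/2\|^2\ge m(1-s)_+^2+(m-9\eta_b)s^2,$$
which implies (11).

The right sides of (11) sum to at least $dm/4$. Take the inner product of the definition of $Y$ with $Y$, and use (7):
$$\frac{x^2}{4d}\|Y\|^2+\frac m8\le(1-\theta)\|Y\|^2+\kappa\sum_b\langle Y,Y-R_b^\circ\rangle=\nu\langle Y,G\rangle\le\frac{3x}d\|Y\|\|G\|.$$
We conclude that
$$x\|Y\|\le12\|G\|,\qquad dm\le288\|G\|^2.\tag{12}$$

**Step 4. An upper bound on $G$.** Let $S=\sum_bY^T\Pi_bY=dm\,Y^T\Sigma Y$. By Step 2, $Y^T\Pi_bY\preceq P_b'$, so $L'\preceq(xI+S)^{-1}$. Averaging (9) over the same bases and summing over $b$ gives
$$\|G\|^2\lesssim d+\frac{x^2}m\operatorname{tr}\big(S(xI+S)^{-1}\big).$$
The trace is the sum of $y^2/(x+y^2)$ over the singular values $y$ of $\sqrt{dm}\,\Sigma^{1/2}Y$. Each term is at most $\min(1,y/(2\sqrt x))$. So for any orthogonal projection $P$ on $\mathbb R^d$, interlacing bounds the trace by
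$$\operatorname{rank}(I-P)+\sqrt{dm/x}\,\|\Sigma^{1/2}PY\|_*\le\operatorname{rank}(I-P)+\sqrt{dm\operatorname{tr}(\Sigma P)/x}\,\|Y\|.$$
Suppose that $\operatorname{rank}(I-P)\le16\|Y\|^2$. Then (12) yields
$$\|G\|^2\lesssim\frac{\|G\|^2}m+\|G\|\sqrt{\frac{xd}m\operatorname{tr}(\Sigma P)}.$$
Since $m\ge C_1$ is large, it follows that
$$\|G\|^2\lesssim\frac{xd}m\operatorname{tr}(\Sigma P).\tag{13}$$
Put $\Delta=\nu\|G\|$. The choice $P=I$ in (13), with (7), gives $\Delta^2/m\lesssim C_1^{-2}$. We may therefore assume that $\Delta\le\sqrt m/2$.

**Step 5. The top of the spectrum.** Obtain $T$ from $Y$ by replacing each singular value $y$ with $(y-\tau)_+$. Let $|T|=(TT^T)^{1/2}$, $\alpha=\operatorname{tr}|T|$ and $\beta=\operatorname{tr}(\Sigma|T|)$. Since $\Pi_bR_b^\circ=0$,
$$\langle T,R_b^\circ\rangle\le\|R_b^\circ\|_{\rm op}\|(I-\Pi_b)T\|_*\le\|R_b^\circ\|_{\rm op}\sqrt{\alpha\big(\alpha-\operatorname{tr}(\Pi_b|T|)\big)}.$$
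By Cauchy–Schwarz and (10), the average over $b$ is at most $\tau\sqrt{\alpha(\alpha-m\beta)}\le\tau(\alpha-m\beta/2)$. Also $\langle T,Y\rangle=\|T\|^2+\tau\alpha$. Pairing the definition of $Y$ with $T$, and using $0\le\theta\le1$, we get
$$\|T\|^2+\tau m\beta/2\le\Delta\|T\|.$$
Hence $\|T\|\le\Delta$ and $2\tau\beta\le\Delta^2/m$. As $\|T\|\ge\sqrt m(1-\tau)$, we also have $\tau\ge1/2$.

Let $P$ be the spectral projection of $YY^T$ for the interval $[0,\tau^2/4]$. Then $\operatorname{rank}(I-P)\le16\|Y\|^2$ and
$$YY^T\preceq(\tau I+|T|)^2-\tfrac34\tau^2P.$$
Taking the trace against $\Sigma$ gives $\frac34\tau^2\operatorname{tr}(\Sigma P)\le\tau^2-t^2+2\Delta^2/m$. Since $\tau^2-t^2\le2\tau^2/x$, we obtain $\operatorname{tr}(\Sigma P)\lesssim1/x+\Delta^2/m$. Now (13), (12) and (7) give
$$\|G\|^2\lesssim\frac dm+\frac{xd}{m^2}\Delta^2\lesssim\Big(\frac1{m^2}+\frac{x^3}{dm^2}\Big)\|G\|^2\lesssim\frac{\|G\|^2}{C_1^2}.$$
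By (12), $G\ne0$. This is a contradiction once $C_1$ is large enough. □

### A.3 Proof of Theorem 3, Parts 1 and 2

Call the symbols $2j-1$ and $2j$ *twins*. Let $\mathcal T$ map a vector in $\mathbb R^d$ to the differences of its twin coordinates, followed by its last coordinate if $d$ is odd. Then $\|\mathcal T\|_{\rm op}^2\le2$. Duplicating the coordinates of the real Fourier basis of $\mathbb R^{\lfloor d/2\rfloor}$, and normalizing, gives an orthonormal basis of $\ker\mathcal T$ whose squared entries are at most $3/d$. We call it the flat basis. Put $c_0=10^{-6}$.

**Lemma A.4.** *Let $m\ge5$, let $Y\ne0$, and suppose that $Y=W_b^0+R_b^0-M_b^0$ for every $b$. Assume that:*

- *$W_b^0$ has rank $H_0$, its nonzero singular values are at least $1/2$, and $\mathcal TW_b^0=0$;*
- *$\operatorname{rank}M_b^0\le H_0-m$;*
- *$(W_b^0)^TR_b^0=0$, $W_b^0(R_b^0)^T=0$, and $\|R_b^0\|_{\rm op}\le c_0$.*

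*Let $\mathcal V_b$ be the row space of $W_b^0$, with orthogonal projection $P_{\mathcal V_b}$. Define $G$ by $Y=\kappa\sum_bJ_bR_b^0+\nu G$. Suppose that an orthogonal projection $P$ on $\mathbb R^k$ and numbers $\delta\ge1/(2n)$ and $0<\sigma\le\delta d/16$ satisfy:*

*(a) $\sum_b\|P_{\mathcal V_b}Pz\|^2\le\sigma\|z\|^2$ for all $z$;*

*(b) $\|P(y-y')\|^2\ge\delta(\|y\|^2+\|y'\|^2)$ for twins $a,a'$ and all $y\in\mathcal V_a$, $y'\in\mathcal V_{a'}$, with $y'=0$ if $a$ has no twin;*

*(c) $\|G[a]\|^2\le c_0\omega$ for all $a$, where $\omega=\delta x^2/(x+\sigma)$.*

*Then $h^*\ge m-4$.*

*Proof.* Let $H=H_0-1$ and $R_b=J_bR_b^0+e_bG[b]$. Compress $W_b^0$ to $H$-dimensional subspaces of $\operatorname{col}W_b^0\cap e_b^\perp$ and of $\mathcal V_b\cap G[b]^\perp$. By interlacing, at most one of the $H$ singular values of the compression is below $1/2$. Raise it to $1/2$ if necessary, and call the result $W_b$. Then
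$$\operatorname{rank}(W_b-W_b^0)\le3,\qquad W_b^TR_b=0,\qquad W_bR_b^T=0.$$
Define $E$ from $R$ by (2), and let the task be $M_b=W_b-E_b$. By (4), $J_bM_b=J_b(W_b-W_b^0+M_b^0)$. So $r\le H_0-m+4$, that is, $H-r\ge m-5$. Every factorization $W_b=A_bB_b^T$ with $H$ columns is a critical point. Its loss is positive, because $Y\ne0$ forces $R\ne0$.

We now bound (3) from below. Write $\Phi=\Phi(\dot W)$, $S=\sum_b\|\dot W_b\|^2$ and $Z=\sum_b\dot W_b$. Let $D$ have rows $D[b]=\dot W_b[b]$. By (1),
$$\|Z+xD\|^2\le x\Phi,\qquad S\le\Phi+\|Z\|^2/d\le3\Phi+2x^2\|D\|^2/d.$$
Since $\mathcal TA_b=0$, the rows of $\mathcal T\dot W_b$ lie in $\mathcal V_b$. So (a) and Cauchy–Schwarz give $\|\mathcal TZP\|^2\le2\sigma S$. Since $A_b[b]=0$, we have $D[b]\in\mathcal V_b$. So (b) gives
$$\delta x^2\|D\|^2\le\|\mathcal T(xD)P\|^2\le4x\Phi+4\sigma S.$$
Combining these inequalities gives $S\le19\Phi+S/2$. Hence $S\le38\Phi$ and $\omega\|D\|^2\le152\Phi$.

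At our critical point, $\langle R_b,\dot A_b\dot B_b^T\rangle=\langle R_b,\dot W_bW_b^+\dot W_b\rangle$, where the pseudoinverse satisfies $\|W_b^+\|_{\rm op}\le2$. By (c),
$$2\sum_b\langle R_b,\dot A_b\dot B_b^T\rangle\le4c_0S+4\sqrt{c_0\omega}\,\|D\|\sqrt S\le(152c_0+304\sqrt{c_0})\Phi\le\Phi/2.$$
Every tangent vector to the manifold of tuples of rank-$H$ matrices has the form $\dot W$. So the Hessian on that manifold is positive definite, and $W$ is a strict local minimum among tuples of rank at most $H$.

Choose a small closed ball around $W$ in which $W$ is the unique minimizer. A trajectory that starts close enough has smaller loss than every point of the boundary, so its tuple of products never leaves the ball. Its loss stays at least that of $W$. □

In both constructions below, the *group* of a symbol is its residue modulo an integer $q\geq 2$, taken in $[q]$. Twins lie in consecutive groups. For $q\le d$, the group sizes $g_i$ lie between $d/(2q)$ and $2d/q$. The matrices $u_j\in\mathbb R^{d\times m}$ consist of disjoint sets of flat basis vectors. All matrices named $v$ or $w$ lie in $\mathbb R^{k\times m}$ and have jointly orthonormal columns.

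**Case 1: $N\le c_1\sqrt d$.** Let $q=160$ and $m=\lfloor d/(q^2+q)\rfloor$. Since $d\ge4/c_1^2$, we have $m\ge5$ when $c_1$ is small. Take $u_j,v_j,w_{ij}$ for $i,j\in[q]$, so that $k\le d$. Let $O_i=[q]\setminus\{i,i+2,i+4\}$, with indices modulo $q$. For $b$ in group $i$, set
$$Y=\sum_ju_jv_j^T,\qquad R_b^0=\frac{u_iv_i^T}{\kappa g_i},\qquad W_b^0=\sum_{j\ne i}u_jv_j^T+q\sum_{j\in O_i}u_jw_{ij}^T.$$
Then $H_0=(q-1)m$, and $M_b^0=W_b^0+R_b^0-Y$ has rank at most $(q-2)m$. The nonzero singular values of $W_b^0$ are at least $1$, and the orthogonality conditions hold. For small $c_1$ we have $\kappa\le-1/(2N^2)$, so $\|R_b^0\|_{\rm op}\le4qc_1^2\le c_0$.

Take $P=I$. An orthonormal basis of $\mathcal V_b$ is given by the columns of $v_{i+2}$, of $v_{i+4}$, and of $(v_j+qw_{ij})/\sqrt{1+q^2}$ for $j\in O_i$. Therefore
$$\|P_{\mathcal V_b}z\|^2\le\|v_{i+2}^Tz\|^2+\|v_{i+4}^Tz\|^2+\frac2{q^2}\sum_j\|v_j^Tz\|^2+2\sum_j\|w_{ij}^Tz\|^2.$$
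Summing over $b$ gives (a) with $\sigma=5d/q=d/32$. For consecutive groups the sets $\{i+2,i+4\}$ are disjoint. So unit vectors in the row spaces of twins have inner product at most $1/q$, and (b) holds with $\delta=1/2$.

For $a$ in group $i$, the definition of $G$ gives $\nu G[a]=u_i[a]v_i^T/g_i$. Hence $\|G[a]\|\le4qN/d\le4qc_1$, while $\omega\ge d/(4n^2)\ge1$. So (c) holds for small $c_1$, which we now fix. Lemma A.4 gives $1+h^*\gtrsim d$. This proves part 1, and part 2 in this range.

**Case 2: $N>c_1\sqrt d$.** We choose a small absolute constant $\gamma>0$, and then a much smaller one $c_2>0$. Let $m=\lfloor c_2d/N^{3/2}\rfloor$. If $m<5$ there is nothing to prove. Otherwise $N\le d$ and $x\ge1$. Put
$$\epsilon=\sqrt{\gamma/m},\qquad q=\lceil n\epsilon^2\rceil.$$
Since $m\le2c_2n/c_1^2$, we may assume that $n\epsilon^2\ge384$. Then $q\le n$ and $(q+1)m\le2\gamma n\le\lfloor d/2\rfloor$, so there is room for $u_0,\dots,u_q$.

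Split each group into cells of at most $\lceil x\rceil\le2x$ symbols, using at most $n+q\le2n$ cells in total. Take $v_0,\dots,v_q$ and one matrix $w$ for each cell. Then $k\le4nm\le d$. For $b$ in group $i$, with the $w$ of its cell, set
$$Y=u_0v_0^T+\epsilon\sum_{j=1}^qu_jv_j^T,\qquad R_b^0=\epsilon\sum_{j\ne0,i}u_jv_j^T,$$
$$W_b^0=u_0(v_0-w)^T+u_i(\epsilon v_i+w)^T,\qquad M_b^0=(u_i-u_0)w^T.$$
Here $H_0=2m$ and $\operatorname{rank}M_b^0=m$. The squared nonzero singular values of $W_b^0$ are the eigenvalues of $\left(\begin{smallmatrix}2&-1\\-1&1+\epsilon^2\end{smallmatrix}\right)$, which exceed $1/4$. The orthogonality conditions hold, and $\|R_b^0\|_{\rm op}\le\sqrt\gamma\le c_0$.

Take $P=I-v_0v_0^T$. Every $y\in\mathcal V_b$ has the form $v_0\alpha+\epsilon v_i\beta+w(\beta-\alpha)$ with $\alpha,\beta\in\mathbb R^m$. This gives
$$\|\beta\|^2\le2\|y\|^2,\qquad \|\beta-\alpha\|\le\|y\|,\qquad \|Py\|^2\ge\epsilon^2\|y\|^2/3.$$
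The spaces $P\mathcal V_a$ of twins are orthogonal, so (b) holds with $\delta=\epsilon^2/3$. Also
$$\|P_{\mathcal V_b}Pz\|^2\le4\epsilon^2\|v_i^Tz\|^2+2\|w^Tz\|^2,$$
so (a) holds with $\sigma=8x$. The requirements on $\delta$ and $\sigma$ follow from $n\epsilon^2\ge384$, and $\omega=\epsilon^2x/27$.

It remains to check (c). Let $n_{aj}$ be the number of symbols $b\ne a$ outside group $j$. Then
$$\nu G[a]=u_0[a]v_0^T+\epsilon\sum_{j=1}^q(1-\kappa n_{aj})u_j[a]v_j^T.$$
Since $d-g_j-1\le n_{aj}\le d$,
$$0\le1-\kappa n_{aj}\le\frac3N+\frac{g_j+1}d+\frac d{N^2}\lesssim\frac1q+\frac d{N^2}.$$
Using $\|u_j[a]\|^2\le3m/d$ and $\nu\ge1/(2N)$, we obtain
$$\|G[a]\|^2\lesssim\frac{N^2m}d\Big(1+\frac{\epsilon^2qd^2}{N^4}\Big)\lesssim\frac{N^2m}d+\gamma\epsilon^2x\lesssim\Big(\frac{N^3m^2}{\gamma d^2}+\gamma\Big)\omega\le\Big(\frac{c_2^2}\gamma+\gamma\Big)\omega.$$
The hidden constants do not depend on $\gamma$ or $c_2$, so (c) holds for our choice of these two constants. Lemma A.4 gives $h^*\ge m-4$, which completes the proof of part 2. □
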